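# Lower bounds for training ReLU networks with Jacobian regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian regularization is used as a surrogate for adversarial training, and Wu and Li (2024) study the generalization gap of its empirical minimizer. A vanishing gap makes that minimizer nearly optimal. We show that this guarantee cannot be extended to the network produced by training, even with unlimited data. Automatic differentiation ignores the motion of ReLU activation boundaries, and we prove lower bounds on the resulting error. For Gaussian inputs with scale-invariant labels and a small regularization strength $\gamma$, long SGD runs incur excess regularized risk of order at least $\gamma$, for every depth, width and initialization. Their adversarial risk exceeds that of the unregularized Bayes predictor by the same order. For regression with one hidden layer, we prove a bound of this order at every fixed point without scale invariance, and show that the order is attained. Finally, we construct a problem on which all near-minimizers are almost perfectly robust while training ends near chance level.

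## 1. Introduction

Adversarial training defends a network by minimizing its worst loss within distance $\epsilon$ of each input (Madry et al., 2018). A cheaper defense penalizes the input Jacobian (Sokolić et al., 2017; Hoffman et al., 2019). Wu and Li (2024) relate the two by a first-order expansion. For scalar outputs, their surrogates for $\ell_2$ and $\ell_\infty$ attacks are the cases $p=2$ and $p=1$ of

$$
\hat R(f)=\mathrm E\big[\ell(f(x),y)+\gamma\|\nabla_xf(x)\|_p^p\big],\tag{1}
$$

with $\gamma$ proportional to $\epsilon$. They state generalization bounds for the empirical minimizer and train ReLU networks by SGD with momentum. They regard the surrogate as easy to optimize, and present the resulting agreement between theory and practice as its main advantage.

The natural next step is to replace the minimizer by the trained network. One obstacle is visible for a single neuron $f(x)=\sigma(x-b)$. Its mean penalty is $\Pr(x>b)$, whose derivative in $b$ is minus the input density. Automatic differentiation of the penalty, known as double backpropagation, returns zero on every sample. One might hope that a large network could compensate for the missing term by using its other parameters.

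We show that it cannot. Firstly, when the labels are invariant under rescaling some input coordinates, we bound the excess risk of training from below, uniformly over depth, width and initialization (Theorems 1 and 2). The bound holds for both penalties and for the standard, regularized and adversarial risks. It does not require training to converge. Secondly, for one hidden layer, we treat every smooth even homogeneous target without an axis of rotational symmetry (Theorem 3). Exact minimization of (1) improves on the regression function by only $O(\gamma^2)$, whereas every fixed point of training is worse than the regression function by $\Omega(\gamma)$. Thirdly, we give an example in which the gap in classification error is arbitrarily close to $1/2$ (Theorem 4).

**Notations.** We write $\mathrm E$ for expectation over the data and $\mathbb E$ for expectation over the randomness of training. For $I\subseteq\{1,\dots,d\}$, $x_I$ is the corresponding subvector of $x$. Parameters carry the Euclidean inner product and norm. Positive constants $c,C$ may change from line to line.

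## 2. Related works

**Jacobian regularization.** Wu and Li (2024) study the Rademacher complexity of the two penalty classes, and Yang et al. (2023) bound the pseudo-dimension of network derivatives. Such bounds concern the statistical error, while ours concern the optimization error. The proof of Lemma 5 of Wu and Li also holds the activation pattern fixed. Its Lipschitz conclusion fails when the pattern changes, as $w\mapsto\|w\|_2^2\mathbf 1\{w^\top x>0\}$ shows. We use none of their estimates.

**Double backpropagation.** The method is due to Drucker and Le Cun (1992). Etmann (2019) describes the discontinuities of the objective for ReLU networks and argues that they are not a serious problem in practice. The closest work is Rowan (2025). It identifies the omitted terms and shows numerically, on a one-dimensional deep Ritz problem, that training moves away from the true solution. The bias of the gradient is therefore known. To our knowledge, no lower bound on the resulting risk that is uniform over architectures has been proved.

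The convergence theory of Bolte and Pauwels (2021) needs locally Lipschitz sample losses and does not cover (1). Cocola and Hand (2020) prove convergence of Sobolev training when a wide network interpolates a finite sample. The non-convergence result of Cheridito et al. (2021) relies on unfavorable initializations. Our bounds hold even when training starts at a global minimizer.

**Stationarity identities.** Pairing a weight matrix with its gradient is the device behind the balance laws of Du et al. (2018) and the identity of Boix-Adserà et al. (2025). We combine it with an integration by parts along rays, in the manner of Pohozaev (1965). Lemma 2 is a lower semicontinuity statement of the kind studied by Bungert and Stinson (2024). Lemma 3 is modeled on the commutator estimates used for mean-field limits (Serfaty, 2020).

## 3. Problem setup

Let $x\in\mathbb R^d$ have a density and a finite second moment. Consider scalar networks of depth $L\ge2$ and arbitrary widths,

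$$
f_\Theta(x)=\theta_L\sigma(\cdots\sigma(\theta_1x+b_1)\cdots)+b_L,\qquad\sigma(t)=\max\{t,0\}.
$$

Each bias is either trained or fixed at zero. Wu and Li fix all of them at zero. Except in Section 4.2, $y\in\{-1,1\}$ and $\ell(u,y)=\log(1+e^{-yu})$. For $p\in\{1,2\}$, put

$$
R(f)=\mathrm E\,\ell(f(x),y),\qquad J_I(f)=\mathrm E\sum_{j\in I}|\partial_jf(x)|^p,\qquad J=J_{\{1,\dots,d\}},
$$

so that $\hat R=R+\gamma J$. The adversarial risk is $\tilde R(f)=\mathrm E\sup_{\|x'-x\|\le\epsilon}\ell(f(x'),y)$, with the $\ell_2$ norm for $p=2$ and the $\ell_\infty$ norm for $p=1$. The logistic loss is 1-Lipschitz, so the surrogates of Wu and Li have $\gamma=\lambda\epsilon/p$, where $\lambda>0$ is a tuning parameter.

Let $g(\Theta;x,y)$ be the gradient in $\Theta$ of the integrand in (1), computed with the activation pattern at $x$ held fixed and with $\operatorname{sign}(0)=0$. This is the output of double backpropagation. Put $g(\Theta)=\mathrm E\,g(\Theta;x,y)$, and call $\Theta$ a *fixed point* if $g(\Theta)=0$.

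We need only a weak property of training. Let $P_I\Theta$ keep the columns of $\theta_1$ indexed by $I$ and set all other parameters to zero. If $b_L$ is trained, let $P^b\Theta$ have output layer $(\theta_L,b_L-b)$ and zeros elsewhere.

**Definition 1 (Balanced network).** A random network $f_\Theta$ is *$\Delta$-balanced* if $\langle P_I\Theta,g(\Theta)\rangle$ is integrable with mean at most $\Delta$ for every $I$. If $b_L$ is trained, we require the same of $\langle P^b\Theta,g(\Theta)\rangle$ for every $|b|\le2$.

Every fixed point is 0-balanced, whichever optimizer found it. Now consider SGD with momentum $\beta\in[0,1)$ from any initial point:

$$
v_t=\beta v_{t-1}+g_t,\qquad\Theta^{(t+1)}=\Theta^{(t)}-\eta v_t,\qquad v_{-1}=0.
$$

Here $g_t$ is the average of $g(\Theta^{(t)};x,y)$ over a mini-batch. Let $G^2=T^{-1}\sum_{t<T}\mathbb E\|g_t\|^2<\infty$, and let $\bar f$ be the network at a uniformly random time $t<T$.

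**Proposition 1.** *With fresh mini-batches, $\bar f$ is $\Delta$-balanced for*

$$
\Delta=\frac{(1-\beta)(\|\Theta^{(0)}\|+2)^2}{2\eta T}+\frac{\eta G^2}{(1-\beta)^2}.\tag{2}
$$

*For $\beta=0$, this remains true if each layer is projected after every step onto a centered ball of radius at least 2.*

*Suppose instead that the batches are drawn uniformly and independently from a training set of $n$ i.i.d. samples, full batches included, and that the iterates stay in a fixed ball. Then $\bar f$ is $(\Delta+C/\sqrt n)$-balanced, where $C$ depends only on the architecture, the ball, $\gamma$ and $\mathrm E\|x\|_2^2$.*

Under a bound on the parameters, such as the one Wu and Li assume, $G$ is bounded independently of $\eta$ and $T$. The choice $\eta=T^{-1/2}$ then gives $\Delta=O(T^{-1/2})$.

## 4. Main results

### 4.1. Networks of arbitrary depth

The first lemma expresses one component of the training field through the function $f_\Theta$ alone. This is why the architecture will not appear in the bounds.

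**Lemma 1.** *For every network $f=f_\Theta$ and every $I$,*

$$
\langle P_I\Theta,g(\Theta)\rangle=\mathrm E\Big[\ell'(f(x),y)\sum_{j\in I}x_j\partial_jf(x)\Big]+p\gamma J_I(f).\tag{3}
$$

According to the last term, shrinking the input weights lowers the penalty whenever $J_I(f)>0$. For a function invariant under rescaling $x_I$, shrinking in fact changes nothing. Training keeps shrinking until the fit is damaged enough for the loss to resist. The next theorem quantifies the damage. Write $\mathcal E(f)$ for $R(f)$ minus the Bayes risk.

**Theorem 1.** *Let $m=|I|\ge1$. Suppose that the input density is nonincreasing along every ray $s\mapsto(sx_I,x_{I^c})$, $s>0$, and that $\Pr(y=1\mid x)$ is constant along these rays. Then every $\Delta$-balanced network $\bar f$ satisfies*

$$
p\gamma\,\mathbb EJ_I(\bar f)\le m\,\mathbb E\mathcal E(\bar f)+\Delta.
$$

The density condition holds for the standard Gaussian and for the uniform distribution on $[0,1]^d$. When $I$ contains all coordinates, the label condition says that the brightness of an image carries no information about its class.

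To compare training with exact minimization, let $x$ be standard Gaussian, let $m\ge3$, and suppose that

$$
\Pr(y=1\mid x)=\frac1{1+e^{-f^*(x)}},\qquad f^*(x)=\varphi\Big(\frac{x_I}{\|x_I\|_2},x_{I^c}\Big).\tag{4}
$$

Here $\varphi$ is smooth and depends nontrivially on its first argument, and $\varphi$ and its first derivatives grow at most polynomially. We set $f^*=0$ where $x_I=0$. The function $f^*$ minimizes the unregularized risk, and $0<J_I(f^*)\le J(f^*)<\infty$. A network with small excess risk cannot be much smoother than $f^*$, in the following sense.

**Lemma 2.** *Assume (4). For every $\tau>0$ there are $C,\epsilon_0>0$ such that all networks $f$ and all $\epsilon\le\epsilon_0$ satisfy*

$$
J_I(f)\ge J_I(f^*)-\tau-C\mathcal E(f),\qquad J(f)\ge J(f^*)-\tau-C\mathcal E(f),
$$

$$
\tilde R(f)-R(f)\ge\tilde R(f^*)-R(f^*)-\epsilon\big(\tau+C\mathcal E(f)\big).
$$

**Theorem 2.** *Assume (4). Fix $p\in\{1,2\}$ and $\lambda,\tau>0$, and put $\gamma=\lambda\epsilon/p$ and $c_*=pJ_I(f^*)/m$. There is $\epsilon_0>0$, independent of the architecture, such that the following hold for $\epsilon\le\epsilon_0$.*

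*(i) There are networks with $\hat R(f)\le\hat R(f^*)+\tau\gamma$, and all of them have $\mathcal E(f)\le2\tau\gamma$.*

*(ii) For every $\Delta$-balanced network $\bar f$, each of*

$$
\mathbb ER(\bar f)-R(f^*),\qquad\mathbb E\hat R(\bar f)-\hat R(f^*),\qquad\mathbb E\tilde R(\bar f)-\tilde R(f^*)
$$

*is at least $(c_*-\tau)\gamma-\Delta$.*

Once $\Delta\ll\gamma$, training is thus worse than the unregularized optimum, both in the objective it is meant to minimize and in adversarial risk. The conclusion also applies to networks without biases. For example, $f^*(x)=x_4x_1/\|(x_1,x_2,x_3)\|_2$ is positively homogeneous, so the networks in (i) can be chosen without biases.

### 4.2. Targets without scale invariance

For one hidden layer, the invariance of the labels is unnecessary. In this subsection $x$ is standard Gaussian, $p=2$, $\ell(u,y)=(u-y)^2$ and $\mathrm Ey^2<\infty$. The regression function $f^*(x)=\mathrm E[y\mid x]$ is even, positively homogeneous of degree one, and smooth away from the origin. We consider two cases.

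**(a)** The networks are $f_\Theta(x)=\sum_ja_j\sigma(w_j^\top x)$. Here $d\ge3$, and there is no axis such that $f^*$ is invariant under all rotations about it.

**(b)** The networks also have a trained linear term $b^\top x$. Here $d\ge2$, and $f^*$ is not a multiple of $\|x\|_2$.

We identify homogeneous functions with their restrictions to the unit sphere, which carries its uniform probability measure. For such functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the sphere, and $\|h\|_{H^1}^2=\|h\|^2+\|\nabla_Sh\|^2$. Let $\operatorname{div}$ be the spherical divergence and put $N=(1-\operatorname{div}\nabla_S)/d$. Then

$$
\mathrm E[h_1h_2]=d\langle h_1,h_2\rangle,\qquad\mathrm E[\nabla_xh_1^\top\nabla_xh_2]=d\langle Nh_1,h_2\rangle.
$$

On spherical harmonics of degree $k$, $N$ has eigenvalue $n_k=(1+k(k+d-2))/d$, which exceeds 1 for $k\ge2$. The cosine transform $\mathcal C\nu(x)=\int|u^\top x|\,\nu(du)$ acts on harmonics of even degree $k$ by eigenvalues $t_k$ satisfying

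$$
t_0>0,\qquad t_{k+2}=-\frac{k-1}{k+d+1}\,t_k\tag{5}
$$

(Groemer, 1996, Section 3.4). Hence it is invertible on even distributions and on even smooth functions.

Let $X$ be a smooth tangent field with $X(-u)=-X(u)$, and let $\phi$ be smooth and even. Turning the neurons along $X$ and rescaling them by $\phi$ act on the even part of a network through the operators

$$
A=\mathcal CD\mathcal C^{-1},\qquad M=\mathcal C\phi\,\mathcal C^{-1},\qquad\text{where }D\nu=-\operatorname{div}(\nu X).
$$

Although $A$ loses a derivative, its quadratic form does not.

**Lemma 3.** *For all even $h\in H^1$,*

$$
\|Ah\|+\|Mh\|_{H^1}\le C\|h\|_{H^1},\qquad|\langle h,Ah\rangle|+|\langle h,Mh\rangle|\le C\|h\|^2.
$$

*The constant depends only on $d$ and on bounds for finitely many derivatives of $X$ and $\phi$.*

Put $\nu=\mathcal C^{-1}f^*$ and $U=\mathcal C(1-N)f^*$. The next lemma provides a motion of the neurons that leaves $f^*$ unchanged. It takes the place of the rescaling in Section 4.1.

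**Lemma 4.** *In both cases there are $q>0$ and a pair $(X,\phi)$ as above with*

$$
\operatorname{div}(\nu X)=\nu\phi,\qquad\int\nu X^\top\nabla_SU\ge q.\tag{6}
$$

*In case (a), for any unit vector $v$, the pair can also be chosen so that $v^\top(X(u)+\phi(u)u)=0$ for all $u$. The number $q$ and the bounds on the derivatives of the pair are uniform in $v$.*

**Theorem 3.** *In cases (a) and (b), there are $c,C,\gamma_0>0$, depending only on $f^*$ and $d$, such that for $\gamma\le\gamma_0$ every network of every width satisfies*

$$
\hat R(f_\Theta)\ge\hat R(f^*)+c\gamma-C(1+\|\Theta\|^2)\|g(\Theta)\|.
$$

*The infimum of $\hat R$ over these networks lies in $[\hat R(f^*)-C\gamma^2,\hat R(f^*)]$.*

Every fixed point therefore misses the infimum by at least $c\gamma$. This order cannot be improved in general.

**Proposition 2.** *In case (b), let $d=2$ and write $f^*(x)=\|x\|_2Y(\vartheta)$ in polar coordinates. Suppose that $Y$ is even and $Y+Y''>0$, as for $f^*(x)=(x_1^2+2x_2^2)^{1/2}$. For all small $\gamma$ there is a fixed point with $\hat R(f_\Theta)\le\hat R(f^*)+C\gamma$.*

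## 5. An example

The preceding results fix the distribution and let $\gamma$ be small. If the distribution may depend on $\gamma$, training can fail completely. In the example, two classes are separated by a region of low density. An exact minimizer places its slope in that region, but training cannot keep it there.

**Theorem 4.** *For every $\delta\in(0,1/30)$ there is $\Gamma>0$ with the following property. For $p\in\{1,2\}$ and every $\gamma>0$, there is a distribution on $\mathbb R\times\{-1,1\}$ with $y=\operatorname{sign}(x)$ such that:*

*(i) Some network with two hidden neurons has $\hat R\le\delta$. Every network with $\hat R\le1/30$ has adversarial classification error at most $\delta$ for all $\epsilon\le(\delta/4)(\gamma/\Gamma)^{1/p}$.*

*(ii) Every $(1/\Gamma)$-balanced network $\bar f$ with a trained output bias has $\mathbb ER(\bar f)\ge\log2-\delta$. Its expected classification error, without any attack, is at least $1/2-2\delta$.*

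For the $\ell_2$ surrogate with any fixed $\lambda$, the condition on $\epsilon$ reads $\epsilon\le\delta^2\lambda/(32\Gamma)$. The exact minimizer is then robust at the radius for which the surrogate was designed. For the $\ell_\infty$ surrogate, the condition reads $\lambda\ge4\Gamma/\delta$.

## 6. Conclusion

For ReLU networks, the usual training procedure does not minimize the Jacobian regularized risk. The error persists at every width, so no improvement of the generalization bound can remove it.

Our results concern fixed points and long runs with small steps, on fresh data or on a sample that is large relative to the network. They do not contradict the gains that Wu and Li observe with 1000 training images. They also do not apply to smooth activations or finite-difference penalties. We have proved a matching upper bound only in Proposition 2, and we do not know whether Theorem 3 extends to greater depth.

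## Appendix A. Proofs

**Proof of Proposition 1.** We use a standard change of variables for momentum (Ghadimi et al., 2015). Let $z_t$ be $P_I\Theta^{(t)}$ or $P^b\Theta^{(t)}$. Let $g_t'$ and $v_t'$ be the restrictions of $g_t$ and $v_t$ to the coordinates involved. Put $\alpha=\eta/(1-\beta)$ and $\bar z_t=z_t-\alpha\beta v'_{t-1}$. Then $\bar z_{t+1}=\bar z_t-\alpha g_t'$, so

$$
\langle z_t,g_t\rangle=\frac{\|\bar z_t\|^2-\|\bar z_{t+1}\|^2}{2\alpha}+\frac\alpha2\|g_t'\|^2+\alpha\beta\langle v'_{t-1},g_t'\rangle.
$$

We have $\|\bar z_0\|\le\|\Theta^{(0)}\|+2$, and

$$
\sum_{t<T}\langle v'_{t-1},g_t'\rangle=\sum_{s<t<T}\beta^{t-1-s}\langle g_s',g_t'\rangle\le\frac1{1-\beta}\sum_{t<T}\|g_t\|^2.
$$

Sum over $t$ and take expectations. The conditional mean of $g_t$ is $g(\Theta^{(t)})$, which gives (2). When $\beta=0$, the projections do not increase $\|z_{t+1}\|$, so the same bound holds.

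For a fixed training set, this argument gives the bound for the empirical mean of $g(\Theta;x,y)$. It remains to compare empirical and population means of $\langle P_I\Theta,g(\Theta;x,y)\rangle$ and $\langle P^b\Theta,g(\Theta;x,y)\rangle$. These functions are computed by a bounded number of arithmetic operations, comparisons and exponentials. Their subgraphs therefore have finite VC dimension (Anthony and Bartlett, 1999, Theorem 8.14). On the ball they have the square-integrable envelope $C(1+\|x\|_2)$. For such a class, the expected uniform deviation is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). ∎

**Proof of Lemma 1.** With the activation pattern at $x$ fixed, $f(x)=B\theta_1x+B_0$, where the row vector $B$ and the scalar $B_0$ do not depend on $\theta_1$. For almost every $x$, the entries of $B\theta_1$ are the derivatives $\partial_jf(x)$. Multiply the columns of $\theta_1$ indexed by $I$ by $1+s$. This adds $s\sum_{j\in I}x_j\partial_jf(x)$ to the output. It multiplies $|\partial_jf(x)|^p$ by $(1+s)^p$ for $j\in I$ and leaves the other penalty terms unchanged. Differentiate at $s=0$ and take expectations. ∎

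**Proof of Theorem 1.** Fix a network $f$ and put

$$
\psi(x)=\mathrm E[\ell(f(x),y)\mid x]-\inf_u\mathrm E[\ell(u,y)\mid x]\ge0,
$$

so that $\mathrm E\psi=\mathcal E(f)$. Use polar coordinates for $x_I$, with radius $r$. The conditional law of $y$ does not depend on $r$. Hence the first term on the right of (3) equals $\mathrm E[r\,\partial_r\psi]$.

Write the input density as $\rho=\int_0^\infty\mathbf 1\{\rho>t\}\,dt$. On almost every ray, each set $\{\rho>t\}$ is a bounded interval with endpoints $0$ and some $r_0\ge0$, and

$$
\int_0^{r_0}r^m\partial_r\psi\,dr=r_0^m\psi(r_0)-m\int_0^{r_0}r^{m-1}\psi\,dr\ge-m\int_0^{r_0}r^{m-1}\psi\,dr.
$$

Since $\psi+|r\partial_r\psi|\le C(1+\|x\|_2)$, we may integrate over the rays and over $t$. This gives $\mathrm E[r\,\partial_r\psi]\ge-m\mathcal E(f)$. By Lemma 1,

$$
p\gamma J_I(f)\le m\mathcal E(f)+\langle P_I\Theta,g(\Theta)\rangle.
$$

Taking $\mathbb E$ completes the proof. ∎

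**Proof of Lemma 2.** Let $K$ be a compact set disjoint from $\{x_I=0\}$, and put $e=f-f^*$. For $x\in K$, the conditional risk is convex in the output and is minimized at $f^*(x)$. Its second derivative is bounded below within distance 1 of that point, uniformly on $K$. So the function $\psi$ above satisfies $\psi\ge c_K\min\{|e|,e^2\}$ on $K$. Consequently, for every $s\in(0,1]$,

$$
\mathrm E[\mathbf 1_K|f-f^*|]\le s+\frac{\mathcal E(f)}{c_Ks}.\tag{7}
$$

Let $V$ be a smooth vector field supported in such a set $K$. Then

$$
J(f)\ge\mathrm E[2V^\top\nabla f-\|V\|_2^2]\quad(p=2),\qquad J(f)\ge\mathrm E[V^\top\nabla f]\quad(p=1,\ \|V\|_\infty\le1).
$$

By density, we can choose $V$ and $K$ so that the right side, evaluated at $f^*$, is at least $J(f^*)-\tau/2$. Integration by parts shows that replacing $f^*$ by $f$ changes it by at most $C\,\mathrm E[\mathbf 1_K|f-f^*|]$. Now (7) with small $s$ gives the claim for $J$. Fields with components only in $I$ give the claim for $J_I$.

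For the adversarial risk, put $\Lambda=\mathrm E\|\nabla_x\ell(f^*(x),y)\|_p$. The $\ell_p$ norm is dual to the attack norm, so dominated convergence gives

$$
\tilde R(f^*)-R(f^*)=\epsilon\Lambda+o(\epsilon).\tag{8}
$$

The difference quotients are dominated by a polynomial in $\|x\|_2$ times $1+1/\|x_I\|_2$. This follows from the bound on the derivatives of $\varphi$ when $\|x_I\|_2\ge2\sqrt d\,\epsilon$, and from the bound on $\varphi$ otherwise.

Choose smooth fields $V_y$, $y=\pm1$, supported in a set $K$ as above and with attack norm at most 1, such that $\mathrm E[V_y^\top\nabla_x\ell(f^*(x),y)]\ge\Lambda-\tau/4$. For small $\epsilon$, the map $x\mapsto x+\epsilon V_y(x)$ is a diffeomorphism equal to the identity outside $K$. The joint density of $(x,y)$ is smooth and positive near $K$. Thus the law of $(x+\epsilon V_y(x),y)$ has density $1+\epsilon\omega_\epsilon$ relative to that of $(x,y)$, with $|\omega_\epsilon|\le C\mathbf 1_K$. It follows that

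$$
\frac{\tilde R(f)-R(f)}\epsilon\ge\mathrm E[\ell(f(x),y)\omega_\epsilon]\ge\mathrm E[\ell(f^*(x),y)\omega_\epsilon]-C\,\mathrm E[\mathbf 1_K|f-f^*|].
$$

The first term on the right does not depend on $f$ and tends to $\mathrm E[V_y^\top\nabla_x\ell(f^*(x),y)]$. Combining this with (7) and (8) proves the last claim. ∎

**Proof of Theorem 2.** Since $m\ge3$, $f^*$ belongs to the Gaussian Sobolev space $W^{1,2}$, on which $\hat R$ is continuous. Continuous piecewise linear functions with finitely many pieces are dense in this space, and each is a ReLU network (Arora et al., 2018). This gives the existence claim in (i). If $f^*$ is positively homogeneous of degree one, we may smooth it on the sphere and interpolate on simplicial cones. The approximants are then maxima of minima of linear functions and need no biases.

Apply Lemma 2 with a tolerance $\tau'$. Every network satisfies

$$
\hat R(f)-\hat R(f^*)\ge(1-C\gamma)\mathcal E(f)-\tau'\gamma,\qquad\tilde R(f)-\tilde R(f^*)\ge(1-C\epsilon)\mathcal E(f)-\tau'\epsilon.\tag{9}
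$$

The first inequality gives the rest of (i) when $\tau'\le\tau/2$ and $C\gamma\le1/4$.

For (ii), by (9) we may assume $\mathbb E\mathcal E(\bar f)<\infty$. Theorem 1 and Lemma 2 give

$$
(m+pC\gamma)\,\mathbb E\mathcal E(\bar f)\ge p\gamma\big(J_I(f^*)-\tau'\big)-\Delta.
$$

Insert this into the expectation of (9) and recall that $\epsilon=p\gamma/\lambda$. All three bounds follow by choosing first $\tau'$ and then $\epsilon_0$ small. ∎

**Proof of Lemma 3.** Let $\Pi_k$ be the projection onto harmonics of degree $k$, and write $w=1+|k-j|$. Multiplication by a harmonic of degree $i$ changes degrees by at most $i$. The harmonic expansion of a smooth function $\psi$ converges uniformly faster than any power. Hence, for every $r$,

$$
\|\Pi_k\psi\Pi_j\|\le C_rw^{-r}.
$$

Next,

$$
D=-\operatorname{div}X-\sum_{a,b}X_bu_a(u_a\partial_b-u_b\partial_a).
$$

The rotation generators $u_a\partial_b-u_b\partial_a$ preserve degree and have norm at most $C(1+j)$ in degree $j$. Therefore $\|\Pi_kD\Pi_j\|\le C_r(1+j)w^{-r}$.

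By (5), $\big|\log|t_{k+2}/t_k|\big|\le C/(1+k)$. For even $j$ and $k$, this implies

$$
\big||t_k/t_j|-1\big|\le\frac{Cw^C}{1+j}.\tag{10}
$$

Indeed, if $|k-j|\le(1+j)/2$, summing the logarithms gives the bound $C|k-j|/(1+j)$. Otherwise $1+j$ and $1+k$ are at most $3w$, so $|t_k/t_j|\le Cw^C$, and (10) follows after increasing $C$.

By Schur's test, an operator whose $(k,j)$ blocks have norm $O(w^{-2})$ is bounded. The blocks of $M$ and $A$ are $(t_k/t_j)\Pi_k\phi\Pi_j$ and $(t_k/t_j)\Pi_kD\Pi_j$. Since $(1+k)/(1+j)\le w$, the operator $M$ is bounded on $L^2$ and on $H^1$, and $A$ is bounded from $H^1$ to $L^2$.

Finally, let $S$ multiply degree $k$ by $\operatorname{sign}(t_k)$. The blocks of $SAS-D$ are $(|t_k/t_j|-1)\Pi_kD\Pi_j$. By (10), this operator is bounded on $L^2$. Hence

$$
\langle h,Ah\rangle=\langle Sh,DSh\rangle+O(\|h\|^2)=-\frac12\int(\operatorname{div}X)(Sh)^2+O(\|h\|^2)=O(\|h\|^2).\qquad∎
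$$

**Proof of Lemma 4.** For an antisymmetric matrix $\Omega$, let $\partial_\Omega$ denote differentiation along the divergence-free field $\Omega u$. We first show that

$$
\nu\,\partial_\Omega U\equiv0\quad\Longrightarrow\quad\partial_\Omega f^*\equiv0.\tag{11}
$$

Under the hypothesis, $\nu$ vanishes on the open set where $\partial_\Omega U\ne0$. Hence $\partial_\Omega\nu\,\partial_\Omega U\equiv0$. Since $\partial_\Omega$ preserves degrees and annihilates constants,

$$
0=\langle\partial_\Omega\nu,\partial_\Omega U\rangle=\sum_{k\ge2}(1-n_k)\|\partial_\Omega\Pi_kf^*\|^2.
$$

All the coefficients $1-n_k$ are negative, which proves (11).

In case (b), take

$$
X=\nu\nabla_SU,\qquad\phi=2\nabla_S\nu^\top\nabla_SU+\nu\operatorname{div}\nabla_SU.
$$

The identity in (6) holds, and the integral equals $\int\nu^2|\nabla_SU|^2$. If it were zero, (11) would make $f^*$ invariant under all rotations, contrary to assumption.

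In case (a), put $l(u)=v^\top u$ and $Z=\nabla_Sl=v-lu$. Let $\Omega v=0$ and $\|\Omega\|_F=1$, and put $\chi=-\nu^2\partial_\Omega U$. By the product rule, $\chi$ and its first derivatives contain a factor $\nu$. Removing this factor defines smooth even functions $\zeta_1,\zeta_2$ with

$$
\nu\zeta_1=\partial_\Omega\chi,\qquad\nu\zeta_2=\operatorname{div}(l\chi Z)+\chi|Z|^2.
$$

Set

$$
X=l\zeta_1Z-\zeta_2\,\Omega u,\qquad\phi=-|Z|^2\zeta_1.
$$

This pair has the required parity, and its derivatives are bounded uniformly in $v$ and $\Omega$. Since $v^\top Z=|Z|^2$ and $v^\top\Omega u=0$, we have $v^\top(X+\phi u)=0$.

The rotations generated by $\Omega$ preserve $l$ and $Z$. Therefore

$$
\operatorname{div}(\nu X)=\operatorname{div}(l\,\partial_\Omega\chi\,Z)-\partial_\Omega\operatorname{div}(l\chi Z)-|Z|^2\partial_\Omega\chi=\nu\phi.
$$

Moreover,

$$
\int\nu X^\top\nabla_SU=\int l\,\partial_\Omega\chi\,Z^\top\nabla_SU-\int\operatorname{div}(l\chi Z)\,\partial_\Omega U-\int\chi|Z|^2\partial_\Omega U.
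$$

The first two terms cancel after integration by parts, and the third equals $\int\nu^2|Z|^2(\partial_\Omega U)^2$. The field $Z$ vanishes only at $\pm v$. So by (11) and the assumption on $f^*$, this integral is positive for some allowed $\Omega$. Its maximum over $\Omega$ is continuous in $v$, as one sees by conjugating $\Omega$ with a small rotation. Compactness of the sphere gives a uniform $q>0$. ∎

**Proof of Theorem 3.** Ignore neurons with $w_j=0$, and put $u_j=w_j/\|w_j\|_2$ and $c_j=a_j\|w_j\|_2/2$. Then

$$
f_\Theta(x)=h(x)+z^\top x,\qquad h(x)=\sum_jc_j|u_j^\top x|,
$$

for some $z\in\mathbb R^d$. Put $e=h-f^*$. Take $(X,\phi)$ from Lemma 4, choosing $v$ in case (a) so that $z$ is a multiple of $v$.

Let $\xi_j=X(u_j)+\phi(u_j)u_j$. Define a direction $\dot\Theta$ by $\dot a_j=0$ and $\dot w_j=\|w_j\|_2\xi_j$. In case (b), also put $\dot b=-\sum_jc_j\xi_j$. Then $\|\dot\Theta\|\le C(1+\|\Theta\|^2)$. In case (a), $\dot z=\sum_jc_j\xi_j$ is orthogonal to $z$, and in case (b), $\dot z=0$.

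With the activation pattern fixed, the input gradient changes at rate $\dot z+W(x)$, where

$$
W(x)=\sum_jc_j\operatorname{sign}(u_j^\top x)\xi_j.
$$

The output changes at rate $(\dot z+W(x))^\top x$. By parity and because $z^\top\dot z=0$,

$$
\tfrac12\langle g(\Theta),\dot\Theta\rangle=\mathrm E[e(x)W(x)^\top x]+\gamma\,\mathrm E[\nabla h(x)^\top W(x)].
$$

Since $\mathcal C^{-1}h=\sum_jc_j(\delta_{u_j}+\delta_{-u_j})/2$, we have

$$
Mh=\sum_jc_j\phi(u_j)|u_j^\top x|,\qquad Ah=\sum_jc_j\operatorname{sign}(u_j^\top x)X(u_j)^\top x.
$$

As $X(u_j)\perp u_j$, Gaussian integration by parts in the direction $X(u_j)$ gives

$$
\mathrm E[\operatorname{sign}(u_j^\top x)\,X(u_j)^\top\nabla h(x)]=\mathrm E[\operatorname{sign}(u_j^\top x)\,X(u_j)^\top x\;h(x)].
$$

Combining these identities,

$$
\frac1{2d}\langle g(\Theta),\dot\Theta\rangle=\langle e,(A+M)h\rangle+\gamma Q(h),\qquad Q(h)=\langle Nh,Mh\rangle+\langle h,Ah\rangle.
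$$

By (6), $(A+M)f^*=0$. The first term is thus $\langle e,(A+M)e\rangle$, which is at least $-C\|e\|^2$ by Lemma 3. Also,

$$
Q(f^*)=\langle(1-N)f^*,Af^*\rangle=\langle U,D\nu\rangle=\int\nu X^\top\nabla_SU\ge q.
$$

By Lemma 3, $Q$ is a bounded quadratic form on $H^1$. Hence

$$
Q(h)\ge q-C\|e\|_{H^1}-C\|e\|_{H^1}^2\ge\frac q2-C'\|e\|_{H^1}^2.
$$

We conclude that

$$
\|e\|^2+\gamma\|e\|_{H^1}^2\ge c\gamma-C(1+\|\Theta\|^2)\|g(\Theta)\|.\tag{12}
$$

On the other hand, expanding the squares gives

$$
\begin{aligned}
\hat R(f_\Theta)-\hat R(f^*)&=d\|e\|^2+\gamma\|e\|_{H^1}^2+2\gamma d\langle e,Nf^*\rangle+(1+\gamma)\|z\|_2^2\\
&\ge\|e\|^2+\gamma\|e\|_{H^1}^2-C\gamma^2.
\end{aligned}
$$

Together with (12), this proves the first claim for small $\gamma$. It also gives the lower bound on the infimum.

For the upper bound, draw $u_1,\dots,u_k$ independently and uniformly from the sphere. The network $k^{-1}\sum_j\nu(u_j)|u_j^\top x|$ has mean $f^*$ and variance $O(1/k)$ in $H^1$. So networks approximate $f^*$ in $H^1$, where $\hat R$ is continuous. ∎

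**Proof of Proposition 2.** On a sector $\Sigma$ with central angle $\vartheta_0$ and opening $h$, let $f$ be the linear function that minimizes $\mathrm E[\mathbf 1_\Sigma((f-f^*)^2+\gamma\|\nabla f\|_2^2)]$. Its normal equations are

$$
\mathrm E\big[\mathbf 1_\Sigma\big((f-f^*)x+\gamma\nabla f\big)\big]=0.\tag{13}
$$

Write $f=\|x\|_2(\alpha_1\cos t+\alpha_2\sin t)$ with $t=\vartheta-\vartheta_0$, and let bars denote averages over $|t|\le h/2$. Then

$$
\alpha_1=\frac{\overline{Y\cos t}}{\overline{\cos^2t}+\gamma/2},\qquad\alpha_2=\frac{\overline{Y\sin t}}{\overline{\sin^2t}+\gamma/2}.
$$

Put $\mu=Y+Y''$. We have $Y(\vartheta_0+t)=Y(\vartheta_0)\cos t+Y'(\vartheta_0)\sin t+\mu(\vartheta_0)t^2/2+O(|t|^3)$. If $\gamma\le h^4$, it follows that

$$
\alpha_1=Y(\vartheta_0)+\mu(\vartheta_0)h^2/24+O(h^3),\qquad\alpha_2=Y'(\vartheta_0)+O(h^2).
$$

On the unit circle, $f^*-f$ is therefore $O(h^2)$ throughout the sector. Its values at $t=\pm h/2$ are $h^2\rho^\pm$, where $\rho^\pm=\mu(\vartheta_0)/12+O(h)$ depend continuously on $(\vartheta_0,h)$.

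We now divide $[0,\pi/2]$ into sectors on which these fits join continuously. For a constant $K\ge2$ chosen below, let $k=\lfloor\gamma^{-1/4}/K\rfloor$ and

$$
H=\Big\{(h_1,\dots,h_k):\ \sum_ih_i=\frac\pi2,\quad\frac1{Kk}\le h_i\le\frac Kk\Big\}.
$$

All these openings satisfy $\gamma\le h_i^4$. Continuity means that $h_i^2\rho_i^+=h_{i+1}^2\rho_{i+1}^-$ for all $i<k$. For small $\gamma$, the numbers $\rho_i^\pm$ are positive and

$$
|\log(\rho_i^+/\rho_{i+1}^-)|\le C_0(h_i+h_{i+1}),
$$

where $C_0$ depends only on $Y$. Define new openings by $h'_{i+1}/h'_i=(\rho_i^+/\rho_{i+1}^-)^{1/2}$ and $\sum_ih_i'=\pi/2$. Any two of them have ratio at most $e^{C_0\pi/2}$. With $K=2e^{C_0\pi/2}$, this defines a continuous map of the compact convex set $H$ into itself. Brouwer's theorem gives the required partition.

Reflect the partition in both axes. Since $Y$ is even and $\pi$-periodic, the fits form a continuous even piecewise linear function $f$. Matching its changes of slope writes $f$ as a combination of functions $|u_j^\top x|$, where the lines $u_j^\perp$ are sector boundaries. The remainder is linear and even, hence zero.

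Thus $f$ is a network in which each neuron is active on a union of sectors. Every component of $g$ is a linear combination of the left sides of (13), so $g=0$. Finally, $\|f-f^*\|^2=O(k^{-4})=O(\gamma)$ and $J(f)=O(1)$, which gives the risk bound. ∎

**Proof of Theorem 4.** Let $\Gamma\ge4$ be large in terms of $\delta$, and put $q=\Gamma^{-3/2}$ and $a=(\gamma/\Gamma)^{1/p}$. Let $\Pr(y=1)=1/2+\delta$. Independently, let $\zeta$ have density $q$ on $(0,1)$ and $1-q$ on $(1,2)$. Set $\xi=y\zeta$ and $x=a\xi$. The density of $\xi$ is at least $q/4$ on $(-2,2)$, and at least $1/8$ on the two clusters $\pm[1,2]$. For a network $f$, put $h(\xi)=f(a\xi)$. Then

$$
\hat R(f)=\mathrm E\,\ell(h(\xi),y)+\Gamma\,\mathrm E|h'(\xi)|^p.
$$

(i) The network $h(\xi)=(\log\Gamma)(\sigma(\xi+1)-\sigma(\xi-1)-1)$ has

$$
\hat R\le\Gamma^{-1}+q\log2+\Gamma^{-1/2}(\log\Gamma)^p\le\delta.
$$

Now suppose that $\hat R(f)\le1/30$. On each cluster, $h$ varies by at most $8\,\mathrm E|h'|\le8(30\Gamma)^{-1/p}\le1$. If some point of a cluster were misclassified, then $yh\le1$ on the whole cluster. This would give $R(f)\ge\frac18\log(1+e^{-1})>1/30$. So both clusters are classified correctly, and the adversarial error is at most $q+2\epsilon/a\le\delta$.

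(ii) Let $h$ correspond to $\bar f$, and put $\omega=\int_{-2}^2|h'|$. Since $|\ell'|\le1$ and $|\xi|\le2$, Lemma 1 gives

$$
\mathbb E\,\mathrm E\big[p\Gamma|h'|^p-2|h'|\big]\le1/\Gamma.
$$

For $p=2$, use $2|h'|\le\Gamma|h'|^2+1/\Gamma$. For $p=1$, use $\Gamma-2\ge\Gamma/2$. In both cases $\mathbb E\,\mathrm E|h'|^p\le2/\Gamma^2$. By the lower bound on the density, $\mathbb E\int_{-2}^2|h'|^p\le8\Gamma^{-1/2}$. Hence $\mathbb E\omega\le6\Gamma^{-1/4}$.

Let $r(u)=\mathrm E\,\ell(u,y)$ be the risk of the constant $u$. It is strictly convex, and its minimum is attained at $b=\log\frac{1+2\delta}{1-2\delta}\in(0,2)$, with $r(b)\ge\log2-4\delta^2$. Since the loss is 1-Lipschitz,

$$
R(\bar f)\ge r(h(0))-\omega.\tag{14}
$$

For large $\Gamma$, this gives $\mathbb ER(\bar f)\ge\log2-\delta$.

The activation pattern does not depend on the output layer. So $\hat R$ is convex in $(\theta_L,b_L)$, and the corresponding part of $g$ is a true subgradient. The output layer $(0,b)$ computes the constant $b$. Therefore $\hat R(\bar f)-r(b)\le\langle P^b\Theta,g(\Theta)\rangle$. Together with (14), this gives

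$$
\mathbb E[r(h(0))-r(b)]\le\Gamma^{-1}+6\Gamma^{-1/4}.
$$

For large $\Gamma$, Markov's inequality shows that $h(0)>b/2>\omega$ with probability at least $1-\delta$. On that event, $\bar f$ predicts $+1$ on the whole support. Its expected classification error is thus at least $(1-\delta)(1/2-\delta)\ge1/2-2\delta$. ∎
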